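\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\xrightarrow{D}}
\newcommand{\toP}{\xrightarrow{P}}

\title{\large\bf A short proof of the null limit of Wald statistics in multi-arm trials with generalized linear models under covariate-adaptive randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
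Multi-arm trials that use covariate-adaptive randomization (CAR) are often analyzed with a generalized linear model (GLM) that leaves out the randomization covariates. \citet{ZH} found the joint null limit of the resulting Wald statistics. We prove their theorem at full strength in about a page, for designs with bounded or unbounded within-stratum imbalances and for canonical or non-canonical links. Given the covariates and assignments, the characteristic function of the treatment-control contrasts is a phase times a fixed number of non-random factors, each raised to the size of an arm-by-stratum cell. The limit can be read off from the cell proportions. No coupling, martingale, or conditional central limit theorem is needed, and asymptotic independence does not have to be proved separately. The same argument covers designs whose imbalances have a non-normal limit.
\end{quotation}

\section{Introduction}

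Many clinical trials compare several treatments with one shared control and balance prognostic factors by covariate-adaptive randomization (CAR). Common procedures are stratified permuted blocks, the minimization method of \citet{PS}, and the multi-arm designs of \citet{HYZ}. When the analysis uses a generalized linear model (GLM) containing only treatment indicators, the Wald test need not have its nominal size. \citet{LMQH} determined its null limit for two arms. \citet{ZH} obtained the joint limit for any number of arms, and their result is the subject of this article.

Limit theorems under CAR have to deal with dependent assignments, and several methods are in use. \citet{BCS} combine a coupling with results on partial sums. \citet{YSYZ} split the estimator into four terms and apply a conditional Lindeberg theorem. Martingale methods appear in \citet{ZhaoHu} and in the multi-arm GLM theory of \citet{YX}, which assumes a martingale approximation of the imbalances. These papers also address questions beyond the one considered here.

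For the null limit of the Wald statistics there are two difficulties. First, the outcome noise is summed with dependent random weights, and the sum must be shown to be asymptotically normal. Second, under designs such as minimization the covariate imbalance contributes a term of the same order. This term is built from the same weights, so the joint limit of the two terms is required.

We settle both difficulties with one exact formula, equation \eqref{eq:product}, and a second-order expansion. The resulting proof (1) requires only the tools of the textbook proof of the central limit theorem for i.i.d.\ variables; (2) gives Theorems 1--4 of \citet{ZH} together; and (3) identifies the limit for every design with asymptotically equal allocation within strata whose imbalance term converges in distribution.

The idea of writing the characteristic function of a random sum as a random power goes back to \citet{Robbins}. The split into imbalance and noise is standard under CAR; see, for example, \citet{MQLH}. Conditioning inside a characteristic function is also a familiar way to combine limits that have been established separately, as in \citet{FSP}. Our contribution is to observe that here the conditional characteristic function is explicit, so that no preliminary limit theorem is needed.

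Section \ref{sec:test} describes the model and the test. Section \ref{sec:main} states the results, and Section \ref{sec:disc} compares the argument with earlier ones. The complete proofs follow in the Supplementary Materials, which are part of this document.

\section{Wald Test under Generalized Linear Models}\label{sec:test}

\subsection{Framework and Notation}

There are $m=K+1$ arms, indexed by $a=0,\ldots,K$. Arm $0$ is the control, and $k,l\in\{1,\ldots,K\}$ index the treatments. Subject $j=1,\ldots,N$ has covariates $\bm Z_j$, response $Y_j$, and indicators $T_{ja}$ of assignment to arm $a$. Let $\mathcal F_N$ be the $\sigma$-field generated by all the covariates and assignments.

\begin{assumption}\label{as:Z}
The $\bm Z_j$ are i.i.d.\ and take finitely many values $s$, the strata, with probabilities $p_s>0$.
\end{assumption}

\begin{assumption}\label{as:Y}
Given $\mathcal F_N$, the responses are independent with finite variances, and $Y_j$ has density $\exp[\{y\theta_j-b(\theta_j)\}/\phi+c(y,\phi)]$ and mean
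\[
b'(\theta_j)=h\bigl(\delta_0+\delta_1T_{j1}+\cdots+\delta_KT_{jK}+\bm\beta^T\bm Z_j\bigr).
\]
\end{assumption}

As usual in a GLM, $\phi>0$, the parameter $\theta$ ranges over an open interval on which $b$ is smooth with $b''>0$, and the inverse link $h$ is strictly monotone. The function $\gamma=(b')^{-1}\circ h$ maps the linear predictor to $\theta$. It is the identity for a canonical link.

We work throughout under the global null hypothesis $H_0:\delta_1=\cdots=\delta_K=0$. The law of $Y_j$ given $\mathcal F_N$ then depends only on $\bm Z_j$, so the pairs $(\bm Z_j,Y_j)$ are i.i.d.\ copies of a pair $(\bm Z,Y)$. Write
\begin{gather*}
\mu=\E(Y),\qquad \nu(s)=\E(Y\mid\bm Z=s),\qquad v(s)=\Var(Y\mid\bm Z=s),\\
\sigma^2=\sum_sp_sv(s)=\E[\Var(Y\mid\bm Z)].
\end{gather*}

\begin{assumption}\label{as:h}
Near $\eta_*=h^{-1}(\mu)$, the function $h$ has a continuous, nonzero derivative.
\end{assumption}

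This is the setting of \citet{ZH}, except that we need neither centered covariates nor a second derivative of $h$.

Let $n_a(s)$ be the number of subjects in arm $a$ and stratum $s$, and put $n_a=\sum_sn_a(s)$ and $n(s)=\sum_an_a(s)$. The within-stratum and overall imbalances are
\[
D_a(s)=n_a(s)-n(s)/m,\qquad D_a=n_a-N/m .
\]

\subsection{Working Model and Test}

The working model is the same GLM with $\bm\beta^T\bm Z_j$ deleted. We parametrize it by one linear predictor for each arm, $\eta_0=\delta_0$ and $\eta_k=\delta_0+\delta_k$. If $\bar Y_a$ is the mean response in arm $a$, the log-likelihood is, up to an additive constant,
\[
\sum_{a=0}^K n_a\bigl[\gamma(\eta_a)\bar Y_a-b\{\gamma(\eta_a)\}\bigr]/\phi .
\]
Since $b$ is strictly convex, the $a$th term is maximized at $\hat\eta_a=h^{-1}(\bar Y_a)$. The Fisher information is diagonal with entries $n_aI(\eta_a)$, where $I=b''(\gamma)\gamma'^2/\phi=h'\gamma'/\phi$. The vector $\bm S=(S_1,\ldots,S_K)^T$ of Wald statistics, with model-based standard errors, is therefore given by
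\begin{equation}\label{eq:wald}
S_k=\frac{\hat\delta_k}{\se(\hat\delta_k)},\qquad
\hat\delta_k=\hat\eta_k-\hat\eta_0,\qquad
\se(\hat\delta_k)^2=\frac1{n_kI(\hat\eta_k)}+\frac1{n_0I(\hat\eta_0)} .
\end{equation}
These formulas apply when all arms are nonempty and all $\bar Y_a$ lie in a small fixed neighborhood of $\mu$. The proof shows that this event has probability tending to one, so the definition of $\bm S$ elsewhere is immaterial. The working variance term is
\begin{equation}\label{eq:W}
W=\frac{\phi\,h'(\eta_*)}{\gamma'(\eta_*)}=\phi\,b''\{\gamma(\eta_*)\}>0,
\qquad\text{so that}\qquad I(\eta_*)=\frac{h'(\eta_*)^2}{W}.
\end{equation}

\begin{remark}
When $h$ is twice differentiable, the observed information gives the same standard errors. At the estimate, it differs from $n_aI(\hat\eta_a)$ by a multiple of $\bar Y_a-h(\hat\eta_a)=0$.
\end{remark}

\section{Main Results}\label{sec:main}

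\subsection{Main Theorem}

All statements below are made under Assumptions \ref{as:Z}--\ref{as:h} and $H_0$, with $N\to\infty$. Let $\bm V$ be the $K\times K$ matrix with $1$ on the diagonal and $1/2$ elsewhere.

\begin{theorem}\label{thm:1}
If $D_a(s)=O_p(1)$ for all $a$ and $s$, then
\[
\bm S\toD\mathcal N\Bigl(\bm 0,\ \frac{\E[\Var(Y\mid\bm Z)]}{W}\,\bm V\Bigr).
\]
\end{theorem}

For designs whose within-stratum imbalances may grow, \citet{ZH} impose the following conditions. The third is their standing requirement for this case.

\begin{condition}\label{c:1}
$D_a=O_p(1)$ for all $a$.
\end{condition}

\begin{condition}\label{c:2}
The vector $\bm H_N$ with entries $H_{N,k}=N^{-1/2}\sum_j(T_{jk}-T_{j0})\nu(\bm Z_j)$ converges in distribution to a normal vector $\bm H$ whose entries have mean $0$ and variance $\sigma_h^2$.
\end{condition}

\begin{condition}\label{c:3}
Permuting the $m$ arm labels does not change the joint law of the covariates and assignments, and $D_a(s)=o_p(N)$ for all $a$ and $s$.
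\end{condition}

\begin{theorem}\label{thm:2}
Under Conditions \ref{c:1}--\ref{c:3},
\[
\bm S\toD\mathcal N\Bigl(\bm 0,\ \frac{\E[\Var(Y\mid\bm Z)]+(K+1)\sigma_h^2/2}{W}\,\bm V\Bigr).
\]
\end{theorem}

\begin{remark}
For a canonical link, $W=\phi h'[h^{-1}\{\E(Y)\}]$, and these are Theorems 1 and 2 of \citet{ZH}. For a general link they are Theorems 3 and 4 of that paper.
\end{remark}

\subsection{Additional Results with General Designs}

The design affects the limit only through the centered imbalance vector $\bm C_N$, with entries
\begin{equation}\label{eq:C}
C_{N,k}=\frac1{\sqrt N}\sum_{j=1}^N(T_{jk}-T_{j0})\{\nu(\bm Z_j)-\mu\}
=\frac1{\sqrt N}\sum_s\{D_k(s)-D_0(s)\}\{\nu(s)-\mu\}.
\end{equation}
Both theorems are special cases of the next statement, in which $\epsilon=\pm1$ is the sign of $h'(\eta_*)$.

\begin{proposition}\label{prop}
If $D_a(s)=o_p(N)$ for all $a$ and $s$, and $\bm C_N\toD\bm C$ for some random vector $\bm C$, then
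\[
\bm S\toD\epsilon\sqrt{\frac{m}{2W}}\;(\bm C+\bm\xi),
\]
where $\bm\xi\sim\mathcal N(\bm0,2\sigma^2\bm V/m)$ is independent of $\bm C$.
\end{proposition}

\begin{remark}
Complete randomization with equal allocation violates Condition \ref{c:1} but is covered by Proposition \ref{prop}. In that case $\bm C_N$ is a normalized sum of centered i.i.d.\ vectors with covariance $2\Var\{\nu(\bm Z)\}\bm V/m$, so $\bm S\toD\mathcal N(\bm0,\Var(Y)\bm V/W)$. For $K=1$ and a canonical link, this agrees with Remark 5 of \citet{LMQH}.
\end{remark}

\section{Discussion}\label{sec:disc}

The proof rests on the fact that subjects in the same arm and stratum contribute the same factor to the conditional characteristic function. The order in which they were assigned plays no role, and the dependence created by CAR survives only in finitely many cell counts.

This removes several steps of the usual arguments. A proof through a conditional Lindeberg theorem must find the limit of a random covariance matrix, verify a Lindeberg condition for a random array, justify the conditional limit when its hypotheses hold only in probability, and then combine that limit with the imbalance term. A proof by coupling must construct independent copies of the outcomes and control partial sums at random indices. Lemma \ref{lem:cf} replaces these steps by the limit of one finite product. In Lemma \ref{lem:wald}, consistency of the arm means follows from tightness of their contrasts, so no law of large numbers for outcomes under CAR is required. Finally, the parametrization by arms makes the information diagonal and treats all links at once.

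This comparison is with the methods cited in the Introduction. Of the supplement to \citet{ZH} we have seen the outline but not the proofs. We use none of its lemmas, make no line-by-line comparison with it, and claim no priority for individual steps. In particular, the explicit estimators are already in \citet{LMQH}, and the hypothesis of label symmetry is taken from \citet{ZH}. \citet[Remark 6]{ZH2} also use that symmetry to determine the form of the imbalance covariance.

Like the original theorems, our results concern the global null hypothesis and a fixed number of strata. Whether a particular design satisfies Conditions \ref{c:1}--\ref{c:3} is a separate question, for which we refer to \citet{HYZ}.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Besides the i.i.d.\ law of large numbers, bounded convergence, and Slutsky's theorem, we use two textbook facts \citep[Chapter 3]{Durrett}. A variable with mean zero and finite variance $v$ has characteristic function $1-vu^2/2+o(u^2)$ as $u\to0$. Random vectors $\bm X_N$ converge in distribution to $\bm X$ if and only if their characteristic functions converge pointwise to that of $\bm X$ (L\'evy's continuity theorem).

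\section{Ancillary Results}

Define the centered arm totals and their contrasts by
\[
G_a=\frac1{\sqrt N}\sum_{j=1}^NT_{ja}(Y_j-\mu),\qquad U_k=G_k-G_0,\qquad \bm U=(U_1,\ldots,U_K)^T .
\]
In both lemmas we assume that $D_a(s)=o_p(N)$ for all $a$ and $s$. Since $n(s)/N\toP p_s$, this gives
\begin{equation}\label{eq:cells}
n_a(s)/N\toP p_s/m,\qquad n_a/N\toP 1/m .
\end{equation}

\begin{lemma}\label{lem:cf}
For each $\bm t\in\mathbb R^K$,
\[
\E\,e^{\ii\bm t^T\bm U}=e^{-\sigma^2\bm t^T\bm V\bm t/m}\;\E\,e^{\ii\bm t^T\bm C_N}+o(1).
\]
\end{lemma}

\begin{proof}
Put $t_0=-(t_1+\cdots+t_K)$. Then $\sum_{a=0}^Kt_a^2=2\bm t^T\bm V\bm t$, and
\[
\bm t^T\bm U=\bm t^T\bm C_N+\frac1{\sqrt N}\sum_{j=1}^N\sum_{a=0}^Kt_aT_{ja}\{Y_j-\nu(\bm Z_j)\}.
\]
Let $\psi_s$ be the characteristic function of $Y-\nu(s)$ given $\bm Z=s$. Given $\mathcal F_N$, the vector $\bm C_N$ is fixed, the responses are independent, and each subject in arm $a$ and stratum $s$ contributes the factor $\psi_s(t_a/\sqrt N)$. Hence
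\begin{equation}\label{eq:product}
\E\bigl(e^{\ii\bm t^T\bm U}\mid\mathcal F_N\bigr)=e^{\ii\bm t^T\bm C_N}\,\Pi_N,
\qquad
\Pi_N=\prod_{a,s}\psi_s\bigl(t_a/\sqrt N\bigr)^{n_a(s)} .
\end{equation}
The finitely many non-random numbers $\psi_s(t_a/\sqrt N)$ equal $1-v(s)t_a^2/(2N)+o(1/N)$. Their principal logarithms thus exist for large $N$, and $N\log\psi_s(t_a/\sqrt N)\to-v(s)t_a^2/2$. By \eqref{eq:cells},
\[
\Pi_N=\exp\Bigl\{\sum_{a,s}\frac{n_a(s)}N\,N\log\psi_s\bigl(t_a/\sqrt N\bigr)\Bigr\}
\toP\exp\Bigl\{-\sum_{a,s}\frac{p_sv(s)t_a^2}{2m}\Bigr\}
=e^{-\sigma^2\bm t^T\bm V\bm t/m}.
\]
Since $|\Pi_N|\le1$, the convergence also holds in $L^1$. Taking expectations in \eqref{eq:product} and using $|e^{\ii\bm t^T\bm C_N}|=1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:wald}
If $\bm U=O_p(1)$, then $\bm S=\epsilon\sqrt{m/(2W)}\;\bm U+o_p(1)$.
\end{lemma}

\begin{proof}
The sum $\sum_aG_a=N^{-1/2}\sum_j(Y_j-\mu)$ has second moment $\Var(Y)$, so it is $O_p(1)$. Since $mG_0=\sum_aG_a-\sum_kU_k$ and $G_k=G_0+U_k$, every $G_a$ is $O_p(1)$. By \eqref{eq:cells}, all arms are nonempty with probability tending to one, and
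\[
\sqrt N(\bar Y_a-\mu)=(N/n_a)G_a=mG_a+o_p(1).
\]
In particular $\bar Y_a\toP\mu$, so \eqref{eq:wald} applies with probability tending to one. Differentiability of $h^{-1}$ at $\mu$ gives $\sqrt N(\hat\eta_a-\eta_*)=mG_a/h'(\eta_*)+o_p(1)$. As $I$ is continuous at $\eta_*$, equations \eqref{eq:wald} and \eqref{eq:W} yield
\[
\sqrt N\,\hat\delta_k=\frac{mU_k}{h'(\eta_*)}+o_p(1),
\qquad
\sqrt N\,\se(\hat\delta_k)\toP\frac{\sqrt{2mW}}{|h'(\eta_*)|}.
\]
Dividing the first expression by the second proves the lemma.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop}]
Lemma \ref{lem:cf} and the continuity theorem give $\bm U\toD\bm C+\bm\xi$. Thus $\bm U=O_p(1)$, and Lemma \ref{lem:wald} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By \eqref{eq:C}, $\bm C_N=O_p(N^{-1/2})$. Apply Proposition \ref{prop} with $\bm C=\bm0$.
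\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
We have $C_{N,k}=H_{N,k}-\mu(D_k-D_0)/\sqrt N$, so Conditions \ref{c:1} and \ref{c:2} give $\bm C_N\toD\bm H$. For $k\ne l$, exchanging the labels $0$ and $l$ turns $H_{N,k}$ into $H_{N,k}-H_{N,l}$. By Condition \ref{c:3} these two variables have the same law, and hence so do their limits. Therefore
\[
\sigma_h^2=\Var(H_k-H_l)=2\sigma_h^2-2\Cov(H_k,H_l),
\]
which shows that $\bm H\sim\mathcal N(\bm0,\sigma_h^2\bm V)$. By Proposition \ref{prop}, the limit of $\bm S$ is centered normal with covariance
\[
\frac m{2W}\Bigl(\sigma_h^2+\frac{2\sigma^2}m\Bigr)\bm V=\frac{\sigma^2+(K+1)\sigma_h^2/2}{W}\,\bm V. \qedhere
\]
\end{proof}

\end{document}
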